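\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\p}{\mathop{\mathbf P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{How Strongly Market Share Indicates Quality\\ When Customers Do Not Randomize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ban and Linial proved that when customers are monotone and weakly herding, the leader in market share is at least as likely as not to be the better of two products that are {\em a priori} alike. We ask how likely. Assume in addition that customers use pure strategies, that the two products start with equal shares, and that every strategy in use is shared by at least $n$ customers. For fixed qualities $0<q_2<q_1<1$, the worst-case probability that the leader is the inferior product, over all such markets and all times, is $n^{-\gamma+o(1)}$. Here $1+\gamma$ is the smaller of $\log q_2/\log q_1$ and $\log(1-q_1)/\log(1-q_2)$. Customers who ignore market share already attain this exponent, so herding does not change it. The proof rests on a two-sided sharp threshold theorem. That theorem also determines, up to a factor $n^{o(1)}$, the largest size of a symmetric intersecting family of $k$-subsets of an $n$-set when $k/n$ has a limit in $(0,1/2)$.
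\end{abstract}

\section{Introduction}

A traveler who learns that one restaurant has served more meals than another has some evidence about which is better. She would like to know how much. A thousand diners seem more convincing than ten, but if diners follow one another, the thousand may only be repeating the luck of a few. In this paper we determine the worst-case weight of this evidence when customers do not randomize.

We use the model of Ban and Linial \cite{BL}. The {\em quality} of a product is the probability that it satisfies a customer. Customers are {\em monotone}, meaning that better experiences never discourage them, and {\em weakly herding}, meaning that larger sales never discourage them either. They may otherwise behave as they please. Ban and Linial showed that, of two products that customers treat alike, the leader is the better one with posterior probability at least one half. Without further assumptions, one half is best possible.

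Let the qualities be $0<q_2<q_1<1$, let the initial shares be equal, and let all strategies be pure. We first show that the odds in favor of the leader are at least $q_1(1-q_2)$ to $q_2(1-q_1)$. These are the odds supplied by a single diner who tried both restaurants once and liked just one. Our main result concerns markets in which every strategy in use is shared by at least $n$ customers. There the worst-case probability that the leader is the inferior product is $n^{-\gamma+o(1)}$, where
\begin{equation}\label{gamma}
\gamma:=\min\left\{\frac{\log q_2}{\log q_1},\ \frac{\log(1-q_1)}{\log(1-q_2)}\right\}-1 .
\end{equation}
For qualities $0.6$ and $0.4$, the first bound on the error is $4/13$, and $\gamma\approx0.79$.

\subsection{Herding and the Number of Customers}

In an information cascade \cite{BHW}, a crowd of any size is wrong with a probability that stays bounded away from zero. A cascade gives a special role to the customers who move first, and our assumption excludes roles held by fewer than $n$ customers. It places no limit on the strength of herding, on the number of different strategies, or on how long the market runs.

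One might expect herding to make the worst case worse. As far as the exponent is concerned, it does not. The exponent $\gamma$ is attained by identical customers who never look at market share. They try each product about $\log n$ times. Depending on which term of \eqref{gamma} is smaller, they then return either only after a perfect record, or after anything but a record of total failure.

\subsection{Sharp Thresholds}

That the error decays as {\em some} power of $n$ follows from known results, once market leadership is written as a monotone function of independent bits. Following Kahn, Kalai and Linial \cite{KKL}, Talagrand \cite{Tal} and Friedgut and Kalai \cite{FK} showed that symmetric monotone events have sharp thresholds. Kalai \cite{Kal} applied such results to the aggregation of information. Closest to our setting, Mossel, Neeman and Tamuz \cite{MNT} proved that fair monotone opinion dynamics err with a probability that is polynomially small in the size of the smallest social type. Their exponent contains an unspecified constant.

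The same gap occurs in extremal set theory. Ellis, Kalai and Narayanan \cite{EKN} asked how large an intersecting family of $k$-subsets of an $n$-set can be if it has a transitive symmetry group. For $k$ proportional to $n$ they gave bounds on its density that agree up to a constant factor in the exponent. We find the exact exponent in their problem when $k/n$ has a limit in $(0,1/2)$, and in the theorem of \cite{MNT} for two alternatives and a fixed bias.

The upper bounds in \cite{MNT,EKN} start at the point where the alternatives are equally good, so that the error is at most $1/2$, and follow its decay from there. For a transitive event and bits of bias $0.4$, Rossignol's explicit inequality \cite{Ros} gives in this way an exponent of about $0.20$. No improvement of the inequality could give more than about $0.32$, which is the exponent of the tribes function of Ben-Or and Linial \cite{BOL}. To reach $0.79$ we prove a theorem that constrains both tails of a threshold together.

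The idea is as follows. Suppose that each product has a fair chance of leading when it is the inferior one. Then a typical run of the market can be turned in favor of the inferior product by altering a short list of experiences. We choose such a list for each product, and show that altering the experiences on one list hardly affects the choice of the other. Both alterations can therefore be made together, and this contradicts monotonicity. The main tools are hypercontractivity in the form studied by Ahlswede and G\'acs \cite{AG}, Friedgut's junta theorem \cite{Fri}, and a chain-rule argument in the spirit of the pinning lemma of Montanari \cite{Mon}.

\subsection{Organization of this paper}

Section \ref{model} describes the model, and Section \ref{arbitrary} proves the bound for an arbitrary population. Section \ref{types} adds customer types. Section \ref{main} proves the threshold theorem, its combinatorial consequences and the main result. Section \ref{discussion} discusses the assumptions and what remains open.

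\section{Basic Model, When Customers Do Not Randomize}
\label{model}

There are $m$ products and finitely many customers. In each round $t=1,2,\ldots$ each customer decides, separately for each product, whether to consume one unit of it. A unit of product $i$ satisfies her with probability $q_i$, independently of all other units. Her {\em history} with a product is the word that records, for each round so far, satisfaction ($\mathsf S$), dissatisfaction ($\mathsf F$) or no consumption ($\mathsf N$). For histories of the same length and with the same number of letters $\mathsf N$, we write $W\succeq W'$ if, after these letters are deleted, $W$ has an $\mathsf S$ wherever $W'$ does.

The {\em market share} $\omega_i(t)$ is an initial value plus the number of units of product $i$ consumed in rounds $1,\ldots,t$. Customer $j$ consumes product $i$ in the next round with probability $\sigma_{ij}(W,\omega)$, where $W$ is her history with $i$ and $\omega$ is the current vector of shares. We call a market {\em pure} if the following hold.
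\begin{enumerate}
\item {\em Monotonicity.} $\sigma_{ij}(W,\omega)\ge\sigma_{ij}(W',\omega)$ whenever $W\succeq W'$.
\item {\em Herding.} Every $\sigma_{ij}$ is non-decreasing in $\omega_i$. Either every $\sigma_{ij}$ is independent of the other shares (weak herding), or $m=2$ and every $\sigma_{ij}$ is non-increasing in the other share (competitive weak herding).
\item {\em Anonymity.} $\sigma_{1j}(W,\omega)=\sigma_{2j}(W,\omega^*)$, where $\omega^*$ is $\omega$ with its first two entries exchanged.
\item {\em No outside chance.} Every $\sigma_{ij}$ takes only the values $0$ and $1$, and the initial shares are fixed, with $\omega_1(0)=\omega_2(0)$.
\end{enumerate}
The first three conditions come from \cite{BL}. Under weak herding, products $1$ and $2$ are unaffected by the others. We may therefore assume that $m=2$.

Fix $0<q_2<q_1<1$. At any time $t$ at which a tie is not certain, the {\em error} of the market is
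\[
\err:=\p\bigl[\omega_2(t)>\omega_1(t)\ \big|\ \omega_1(t)\ne\omega_2(t)\bigr].
\]
Suppose an observer regards the two assignments of these qualities to the products as equally likely, and is told which product leads. By anonymity and Bayes' rule, $\err$ is her posterior probability that the leader is the inferior product.

It is convenient to draw all experiences in advance. Give customer $j$ a {\em tape} of $t$ cells for each product $i$, where cell $(i,j,k)$ holds the outcome of her $k$-th unit of $i$. A cell {\em favors product $2$} if it is an $\mathsf S$ for product $2$ or an $\mathsf F$ for product $1$. The set $x$ of such cells determines the market up to time $t$. The first part of the next lemma is the coupling of \cite{BL}, stated for tapes.

\begin{lemma}\label{tapes}
In a pure market, $\omega_2(t)-\omega_1(t)$ is a non-decreasing function of $x$. It changes sign when the two tapes of every customer are exchanged.
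\end{lemma}

\begin{proof}
Compare runs with $x\subseteq x'$. We claim that after each round, every customer has consumed at least as much of product $2$, and at most as much of product $1$, under $x'$ as under $x$. Assume this for the current round, and consider a customer and product $2$. If she has consumed strictly more under $x'$, one round cannot reverse the inequality. If she has consumed the same amount, she has read the same cells in both runs, so her histories satisfy $W'\succeq W$. Also $\omega_2'\ge\omega_2$ and $\omega_1'\le\omega_1$. Hence if she next consumes under $x$, she does so under $x'$. Product $1$ is treated in the same way. The second statement follows by induction from anonymity and the equality of initial shares.
\end{proof}

For a finite set $E$ and $p\in(0,1)^E$, let $\mu_p$ be the law of the random subset that contains each $e\in E$ independently with probability $p_e$. The set $x$ has law $\mu_p$, and if the qualities are exchanged it has law $\mu_r$, where
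\begin{equation}\label{pairs}
(p_e,r_e)=\begin{cases}(q_2,\ q_1)&\text{for cells of product }2,\\ (1-q_1,\ 1-q_2)&\text{for cells of product }1.\end{cases}
\end{equation}

To dispose of ties, run $\ell$ independent copies of the market, and let $E$ consist of the cells of all copies. Let $A_\ell$ be the event that some copy is not tied at time $t$, and that product $2$ leads in the first such copy. By Lemma \ref{tapes}, $A_\ell$ is {\em increasing}, that is, closed under taking supersets. Exchanging the tapes of the two products takes $\mu_p$ to $\mu_r$, and takes $A_\ell$ into its complement. Thus
\begin{equation}\label{repeat}
\mu_p(A_\ell)\le1-\mu_r(A_\ell),\qquad\text{and}\qquad\lim_{\ell\to\infty}\mu_p(A_\ell)=\err .
\end{equation}

\section{The Theorem for an Arbitrary Population}
\label{arbitrary}

A family of sets is {\em intersecting} if any two members, not necessarily distinct, have a common element. The biased Erd\H os--Ko--Rado theorem \cite{AK} states that if all $p_e$ equal $\theta\le1/2$, then every intersecting family has measure at most $\theta$.

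\begin{theorem}\label{one}
The largest error of a pure market, over all such markets and all times, is
\[
\theta:=\frac{q_2(1-q_1)}{q_1(1-q_2)+q_2(1-q_1)} .
\]
\end{theorem}

\begin{proof}
In each copy, pair cell $(1,j,k)$ with cell $(2,j,k)$. Condition on which pairs hold two equal outcomes, and on those outcomes. Each remaining pair favors product $2$ with probability $\theta<1/2$, independently of the others. The event $A_\ell$ becomes an increasing family of sets of remaining pairs. Exchanging the products replaces such a set by its complement, so the family never contains both a set and its complement. Being increasing, it is therefore intersecting. Hence $\mu_p(A_\ell)\le\theta$, and $\err\le\theta$ by \eqref{repeat}.

Equality holds at time $2$ for a single customer who tries both products in round $1$, and in round $2$ consumes those that satisfied her.
\end{proof}

The example keeps its error if we add any number of customers who do nothing until round $3$ and then follow the leader. Size alone does not make a market reliable.

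\section{Model with Customer Types}
\label{types}

Two customers have the same {\em type} if they have the same strategies. Let $\err_n$ be the supremum of the error over all times and all pure markets in which every type present has at least $n$ members. Theorem \ref{one} says that $\err_1=\theta$.

Permuting the tapes among customers of the same type does not change the shares. So $A_\ell$, $p$ and $r$ are invariant under a group of permutations of $E$ whose orbits all have size at least $n$. We say that a family of subsets of a finite set $E$, together with one or more vectors indexed by $E$, is {\em $n$-symmetric} if one such group preserves them all. We write $p+s$ for the vector $(p_e+s)_{e\in E}$.

An element $e$ is {\em pivotal} for an increasing family $A$ at $x$ if $x\cup\{e\}\in A$ and $x\setminus\{e\}\notin A$. Let $\mathrm{Inf}_p(A)$ be the expected number of pivotal elements under $\mu_p$. We shall use two known results.
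\begin{itemize}
\item {\em Russo's formula} \cite{Rus}: $\frac{d}{ds}\mu_{p+s}(A)=\mathrm{Inf}_{p+s}(A)$.
\item {\em Friedgut's theorem} (\cite{Fri}; for general product measures see \cite[Section 10.3]{OD}): Let all $p_e$ lie in $[\beta,1-\beta]$, and let $0<\xi\le1$. There is a nonempty $J\subseteq E$ with $\log|J|\le C_\beta\,\mathrm{Inf}_p(A)/\xi$, and an event determined by $x\cap J$ that differs from $A$ on a set of $\mu_p$-measure at most $\xi$.
\end{itemize}

For $p<r$, a {\em sprinkle from $p$ to $r$} is a random set $R$ that contains each $e$ independently with probability $(r_e-p_e)/(1-p_e)$. If $Z$ has law $\mu_p$ and is independent of $R$, then $Z\cup R$ has law $\mu_r$.

A {\em list} is a sequence of distinct elements of $E$, which we also treat as a set. If $e$ belongs to a list $S$, then $S_{<e}$ is the part of $S$ that precedes $e$. We allow one further value $\bot$, which stands for failure and has no elements. A {\em completion rule} for $A$ assigns to each $x\subseteq E$ a distribution $\kappa_x$ on lists and $\bot$, such that $x\cup S\in A$ for every $S\ne\bot$ in the support of $\kappa_x$. Its {\em sensitivity} to $e$ at $x$ is
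\[
\Delta_e(x):=\tv\bigl(\kappa_{x\cup\{e\}},\kappa_{x\setminus\{e\}}\bigr)+\kappa_x\{S:e\in S\},
\]
where $\tv$ is total variation distance.

\section{The Main Theorem with Customer Types}
\label{main}

\begin{theorem}\label{threshold}
Let $a,b>1$, and let $P$ be a finite set of pairs $(u,v)\in(0,1)^2$ satisfying
\[
u\le v^a\qquad\text{and}\qquad1-v\le(1-u)^b .
\]
For every $\varepsilon>0$ there is $n_0=n_0(P,a,b,\varepsilon)$ with the following property. Let $E$ be any finite set, let $(p_e,r_e)\in P$ for all $e\in E$, and let $A$ be an increasing family such that $(A,p,r)$ is $n$-symmetric, with $n\ge n_0$. Then
\[
\mu_p(A)\le n^{1-a+\varepsilon}\qquad\text{or}\qquad1-\mu_r(A)\le n^{1-b+\varepsilon}.
\]
\end{theorem}

We need two lemmas. The first says that a sprinkle seldom leads to a given rare event. It is a case of the hypercontractivity studied in \cite{AG}. We give a proof because the exact exponent matters.

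\begin{lemma}\label{hyper}
Let $a>1$, and let $P$ be a finite set of pairs $(u,v)\in(0,1)^2$ with $u<v^a$. There is $\rho=\rho(P,a)$ such that, if all $(p_e,r_e)$ lie in $P$ and $R$ is a sprinkle from $p$ to $r$, then for every family $D$ of subsets of $E$ and every $\delta>0$,
\[
\mu_p\bigl\{x:\p[x\cup R\in D]>\delta\bigr\}\le\delta^{-\rho}\mu_r(D)^a .
\]
\end{lemma}

\begin{proof}
Put $(Nh)(x):=\E h(x\cup R)$. We show that for large $\rho\ge a$ and all $h\ge0$,
\begin{equation}\label{norm}
\|Nh\|_{L^\rho(\mu_p)}\le\|h\|_{L^{\rho/a}(\mu_r)} .
\end{equation}
The lemma follows by taking $h$ to be the indicator of $D$ and applying Markov's inequality to $(Nh)^\rho$.

Since $1\le\rho/a\le\rho$, inequality \eqref{norm} passes to products by Minkowski's inequality. It suffices to treat one element $e$, with pair $(u,v)$. Put $c:=(v-u)/(1-u)$, so that $(1-u)(1-c)=1-v$. By homogeneity and continuity we may take $h(\{e\})=1$ and $h(\emptyset)=w^{a/\rho}$, with $w\ge0$. We must show that
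\[
\phi_\rho(w):=\bigl(v+(1-v)w\bigr)^a-u-(1-u)\bigl(c+(1-c)w^{a/\rho}\bigr)^\rho\ge0 .
\]
By the power mean inequality, as $\rho\to\infty$ the function $\phi_\rho$ increases to
\[
\phi(w):=\bigl(v+(1-v)w\bigr)^a-u-(1-u)w^\lambda,\qquad\lambda:=a(1-c).
\]
We have $\phi'(w)=a(1-v)\bigl[(v+(1-v)w)^{a-1}-w^{\lambda-1}\bigr]$. This has the sign of $\psi(\log w)$, where
\[
\psi(y):=(a-1)\log\bigl(v+(1-v)\exp y\bigr)-(\lambda-1)y .
\]
The function $\psi$ is convex and $\psi(0)=0$. Moreover
\[
\psi'(0)=v-\frac{a(1-v)u}{1-u}>0,
\]
because $1/u-1>v^{-a}-1\ge a(1/v-1)$. Hence $\phi$ is strictly increasing on $[1,\infty)$. On $[0,1]$ it is strictly decreasing, possibly after an initial interval of increase. Since $\phi(0)=v^a-u>0$ and $\phi(1)=0$, it is positive except at $w=1$. Also $\phi''(1)=a(1-v)\psi'(0)>0$.

Now $\phi_\rho(1)=\phi_\rho'(1)=0$ for every $\rho$, and $\phi_\rho''\to\phi''$ uniformly near $1$. So $\phi_\rho\ge0$ on a fixed open neighborhood of $1$ for all large $\rho$. Next choose $\rho_0$ with $(1-u)(1-c)^{\rho_0}<(1-v)^a$. There is $w_0$ such that $\phi_\rho(w)\ge\phi_{\rho_0}(w)>0$ for all $w>w_0$ and $\rho\ge\rho_0$. On the remaining compact set $\phi$ is positive, and the convergence is uniform by Dini's theorem. Thus $\phi_\rho\ge0$ for all large $\rho$. As $P$ is finite, one $\rho$ serves all pairs.
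\end{proof}

The second lemma provides a completion rule whose lists are short, and which is insensitive to most single changes.

\begin{lemma}\label{complete}
For $\beta,\eta>0$ there is $C\ge1$ with the following property. Let $A$ be a nonempty increasing family, let $(A,p)$ be $n$-symmetric, and let $\beta\le p_e\le1-\beta-2\eta$ for all $e$. Let $K\ge1+\log(1/\mu_p(A))$. There is a completion rule for $A$ such that, if $Z$ has law $\mu_{p+2\eta}$ and $S$ is drawn from $\kappa_Z$, then:
\begin{enumerate}
\item[(a)] $\p[S=\bot]\le1/20$ and $\E|S|\le CK$.
\item[(b)] $\p[e\in S,\ Z\cup S_{<e}=x]\le\mu_{p+2\eta}(x)/\mu_p(A)$ for all $e$ and $x$.
\item[(c)] $\sum_e\E\Delta_e(Z)^2\le CK^2$, and $\E\Delta_e(Z)^2\le CK^2/n$ for every $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants depend only on $\beta$ and $\eta$. We identify sets with their indicator vectors.

{\em Choosing the coordinates.} By the mean value theorem, the derivative of $\log\mu_{p+s}(A)$ is at most $K/\eta$ at some $s\in(0,\eta)$. Put $\tilde p:=p+s$ and $\alpha:=\mu_{\tilde p}(A)\ge\mu_p(A)$. Russo's formula gives $\mathrm{Inf}_{\tilde p}(A)\le K\alpha/\eta$. Apply Friedgut's theorem with $\xi=\alpha/20$. We obtain $J$ with $\log|J|=O(K)$ such that $U(x):=\mu_{\tilde p}(A\mid x\cap J)$ satisfies, under $\mu_{\tilde p}$,
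\begin{equation}\label{junta}
\E\,[U(1-U)]\le\E\min(U,1-U)\le\alpha/20 .
\end{equation}

{\em Constructing the list.} Fix an order on $J$. Take independent uniform variables $\zeta_e\in[0,1]$, and let $Y:=\{e\in E:\zeta_e<\tilde p_e\}$. Generate $X\subseteq J$ one element at a time, with the law of $x\cap J$ under $\mu_{\tilde p}(\,\cdot\mid A)$. To do so, put $e$ in $X$ when $\zeta_e$ is below the conditional probability of $e\in X$ given the earlier coordinates of $X$. Since $A$ is increasing, this probability is at least $\tilde p_e$. Hence $Y\cap J\subseteq X$. Let $S$ be $X\setminus Y$, listed in order, if $X\cup Y\in A$. Otherwise let $S:=\bot$.

The law of $X$ has density $U/\alpha$, and $Y\setminus J$ is independent of $X$. So $\p[S=\bot]=\E[U(1-U)]/\alpha\le1/20$ by \eqref{junta}. Furthermore
\[
\E|S|\le\sum_{e\in J}\bigl(\p[e\in X]-\tilde p_e\bigr)
=\frac1\alpha\sum_{e\in J}\tilde p_e(1-\tilde p_e)\,\mu_{\tilde p}\{e\text{ is pivotal}\}\le K/\eta .
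\]
This proves (a).

Take further independent uniform variables $\tau_e\in[0,1]$, and put
\[
\eta_e:=\frac{2\eta-s}{1-\tilde p_e}\ge\eta,\qquad Z:=Y\cup\{e:\tau_e>1-\eta_e\}.
\]
The added set is a sprinkle from $\tilde p$ to $p+2\eta$, so $Z$ has law $\mu_{p+2\eta}$. Let $\kappa_x$ be the conditional law of $S$ given $Z=x$. It is a completion rule, since $Z\supseteq Y$ and $A$ is increasing.

For $e\in J$, consider the set that agrees with $X$ on the elements of $J$ before $e$, and with $Y$ elsewhere. These two parts are independent, so its law has density at most $1/\alpha$ with respect to $\mu_{\tilde p}$. After the sprinkle is added, its law has density at most $1/\alpha$ with respect to $\mu_{p+2\eta}$. When $e\in S$, the resulting set is $Z\cup S_{<e}$. This proves (b), which is trivial for $e\notin J$.

{\em Bounding the total sensitivity.} Write $H$ for entropy and $I$ for mutual information. The weights $|J|^{-|S|}$, summed over the possible values of $S$, total at most $1+(1+1/|J|)^{|J|}<4$. By Gibbs' inequality,
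\[
H(S)\le\E|S|\cdot\log|J|+\log4=O(K^2).
\]
For $V\subseteq E\setminus\{e\}$ put $M_e(V):=I(Y_e;S,Y_V)$, which is non-decreasing in $V$. Since $Y$ has independent coordinates, it equals $I(Y_e;S\mid Y_V)$. For each fixed $\tau$ with distinct entries, the chain rule gives
\[
H(S)\ge I(Y;S)=\sum_eM_e\bigl(\{f:\tau_f<\tau_e\}\bigr).
\]
Let $V_e:=\{f\ne e:\tau_f\le1-\eta_f\}$. The event $\tau_e>1-\eta$ has probability $\eta$, is independent of $V_e$, and implies $V_e\subseteq\{f:\tau_f<\tau_e\}$. Averaging over $\tau$, we get
\[
H(S)\ge\eta\sum_e\E M_e(V_e)=\eta\sum_eI\bigl(Y_e;S,V_e,Y_{V_e}\bigr)\ge\eta\sum_eI\bigl(Z_e;S\mid Z_{E\setminus\{e\}}\bigr).
\]
The last step is data processing: $Z_{E\setminus\{e\}}$ is a function of $(V_e,Y_{V_e})$, and $Z_e$ is a function of $Y_e$ and the independent variable $\tau_e$. By Pinsker's inequality, with $\pi_e:=p_e+2\eta$,
\[
I\bigl(Z_e;S\mid Z_{E\setminus\{e\}}\bigr)\ge2\pi_e(1-\pi_e)\,\E\tv\bigl(\kappa_{Z\cup\{e\}},\kappa_{Z\setminus\{e\}}\bigr)^2 .
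\]
The second terms of the sensitivities are probabilities, so their expected squares sum to at most $\E|S|$. Altogether $\sum_e\E\Delta_e(Z)^2=O(K^2)$.

{\em Symmetrizing.} Replace $(Z,S)$ by $(gZ,gS)$, where $g$ is an independent uniform element of the symmetry group. The new rule at $x$ is the average, over $g$, of the image of $\kappa_{g^{-1}x}$ under $g$. It is again a completion rule satisfying (a) and (b). By convexity, the new value of $\E\Delta_e(Z)^2$ is at most the average of the old values over the orbit of $e$. Orbits have size at least $n$, so both parts of (c) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
We may assume $\varepsilon<\min(a,b)-1$. Put $a':=a-\varepsilon/2$ and $b':=b-\varepsilon/2$. Choose $\eta>0$, depending only on $P,a,b,\varepsilon$, so small that $p':=p+2\eta$ and $r':=r-2\eta$ have entries in $(0,1)$ and satisfy
\begin{equation}\label{strict}
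p'_e<(r'_e)^{a'}\qquad\text{and}\qquad1-r'_e<(1-p'_e)^{b'} .
\end{equation}
All constants and $o(1)$ terms below depend only on $P,a,b,\varepsilon$.

Suppose that both inequalities of the theorem fail, and put $K:=1+(a+b)\log n$. Lemma \ref{complete} gives a completion rule $\kappa$ for $A$, with properties (a)--(c) under $\mu_{p'}$. Apply the lemma also to the increasing family $\{E\setminus y:y\notin A\}$ and the vector $1-r$. After taking complements, we get distributions $\kappa'_y$ such that $y\setminus T\notin A$ for every $T\ne\bot$ in the support of $\kappa'_y$. They have the mirrored properties under $\mu_{r'}$. Denote their sensitivities by $\Delta'_e$.

Let $Z$ have law $\mu_{p'}$, let $R$ be an independent sprinkle from $p'$ to $r'$, and put $Z':=Z\cup R$. Given these, draw $S$ from $\kappa_Z$ and $T$ from $\kappa'_{Z'}$ independently. Note that $R$ is independent of $(Z,S)$. We shall show that $T$ usually still works after $S$ has been added.

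Put $k:=20CK$ and $\delta:=1/(40k^2)$, and let $D_e:=\{y:\Delta'_e(y)>\delta\}$. By (c) and Markov's inequality,
\[
\sum_e\mu_{r'}(D_e)\le L\qquad\text{and}\qquad\mu_{r'}(D_e)\le L/n,
\]
where $L:=CK^2/\delta^2=O(\log^6n)$. In particular $\sum_e\mu_{r'}(D_e)^{a'}\le L^{a'}n^{1-a'}$. For each $e$,
\[
\p[e\in S,\ Z'\cup S_{<e}\in D_e]=\sum_x\p[e\in S,\ Z\cup S_{<e}=x]\ \p[x\cup R\in D_e].
\]
The terms whose last factor is at most $\delta$ total at most $\delta\p[e\in S]$. To the others we apply (b) and Lemma \ref{hyper}, with exponent $a'$. They total at most $\delta^{-\rho}\mu_{r'}(D_e)^{a'}/\mu_p(A)$. Summing over $e$, and using $\mu_p(A)>n^{1-a+\varepsilon}$, we obtain
\begin{equation}\label{key}
\p\bigl[Z'\cup S_{<e}\in D_e\text{ for some }e\in S\bigr]\le\delta CK+\delta^{-\rho}L^{a'}n^{-\varepsilon/2}=o(1).
\end{equation}

Call $(Z',S)$ {\em good} if $S\ne\bot$, $|S|\le k$, and the event in \eqref{key} does not occur. By (a), this has probability at least $9/10-o(1)$. Fix a good pair, and add the elements of $S$ to $Z'$ in order. Each addition changes $\kappa'$ by at most $\delta$. So for every initial part $S^\circ$ of $S$,
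\begin{equation}\label{close}
\tv\bigl(\kappa'_{Z'},\kappa'_{Z'\cup S^\circ}\bigr)\le k\delta .
\end{equation}
The conditional law of $T$ is $\kappa'_{Z'}$. Under $\kappa'_{Z'\cup S}$ it is impossible that $T\ne\bot$ and $(Z'\cup S)\setminus T\in A$. By \eqref{close}, this event has conditional probability at most $k\delta$. For $e\in S$, the event $e\in T$ has probability at most $\delta$ under $\kappa'_{Z'\cup S_{<e}}$, and hence conditional probability at most $\delta+k\delta$. All these probabilities add up to at most $3k^2\delta<1/10$. Therefore, with probability at least $4/5-o(1)$,
\begin{equation}\label{first}
S\ne\bot,\quad\text{and if }T\ne\bot\text{ then }S\cap T=\emptyset\text{ and }(Z'\cup S)\setminus T\notin A .
\end{equation}

The pair $(Z,Z')$ can equally be generated by drawing $Z'$ first and deleting from it an independent sprinkle from $1-r'$ to $1-p'$. So the same argument applies to complements, using the second inequality of \eqref{strict} and $1-\mu_r(A)>n^{1-b+\varepsilon}$. It shows that, with probability at least $4/5-o(1)$,
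\begin{equation}\label{second}
T\ne\bot,\quad\text{and if }S\ne\bot\text{ then }(Z\setminus T)\cup S\in A .
\end{equation}
For large $n$, some outcome satisfies both \eqref{first} and \eqref{second}. There $S$ and $T$ are disjoint lists, and so
\[
(Z\setminus T)\cup S\ \subseteq\ (Z'\cup S)\setminus T .
\]
The smaller set is in $A$ and the larger is not. This contradicts the assumption that $A$ is increasing.
\end{proof}

Before returning to markets, we record what this gives for the problems of \cite{MNT} and \cite{EKN}.

\begin{corollary}\label{families}
Fix $0<u<1/2$, and put $\gamma(u):=\log u/\log(1-u)-1$.
\begin{enumerate}
\item Consider monotone deterministic voting rules for two alternatives that treat the alternatives alike, and that are invariant under a group of permutations of the voters with all orbits of size at least $n$. If voters err independently with probability $u$, the supremum over these rules of the probability of a wrong outcome is $n^{-\gamma(u)+o(1)}$.
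\item Let $s(n,k)$ be the largest size of an intersecting family of $k$-subsets of an $n$-set that is invariant under a transitive group. If $n\to\infty$ and $k/n\to u$, then
\[
s(n,k)=n^{-\gamma(u)+o(1)}\binom nk .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A$ be an $n$-symmetric increasing family that contains no two complementary sets. Then $\mu_u(A)\le1-\mu_{1-u}(A)$. Theorem \ref{threshold}, with $P=\{(u,1-u)\}$ and $a=b=1+\gamma(u)$, gives
\begin{equation}\label{biased}
\mu_u(A)\le n^{-\gamma(u)+o(1)} .
\end{equation}

The sets of erring voters that produce a wrong outcome form such a family, which proves the upper bound in part 1. For the lower bound it suffices to take $n$ odd. Form $n$ blocks of $d$ voters, where $d$ is the least odd integer with $(1-u)^d\le1/(2n)$. Choose the alternative with more unanimous blocks, and break ties by majority. This rule errs with probability at least $nu^d(1-1/n)^{n-1}$, which is of order $n^{-\gamma(u)}$.

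For part 2, let a family have size $\delta\binom nk$, and let $A$ consist of all supersets of its members. By double counting, $A$ contains at least a fraction $\delta$ of the sets of each size $k,\ldots,n$. So $\mu_{u'}(A)\ge\delta/2$ for fixed $u'\in(u,1/2)$ and large $n$. Apply \eqref{biased} at $u'$, and let $u'$ decrease to $u$. The matching lower bound $n^{-\gamma(u)+o(1)}\binom nk$ is proved in \cite[Section 3]{EKN}, using the cyclic strings whose longest run of ones exceeds their longest run of zeros.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{market}
Fix $0<q_2<q_1<1$, and let $\gamma$ be given by \eqref{gamma}. The worst-case error of pure markets in which every type has at least $n$ members satisfies
\[
\err_n=n^{-\gamma+o(1)}\qquad(n\to\infty).
\]
An error of at least a constant times $n^{-\gamma}$ is attained, at time $O(\log n)$, by $n$ identical customers who ignore market share.
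\end{theorem}

\begin{proof}
By \eqref{gamma}, $q_2\le q_1^{1+\gamma}$ and $1-q_1\le(1-q_2)^{1+\gamma}$. Hence both pairs in \eqref{pairs} satisfy the hypothesis of Theorem \ref{threshold} with $a=b=1+\gamma$. Apply that theorem to $A_\ell$. By \eqref{repeat}, either of its conclusions gives $\mu_p(A_\ell)\le n^{-\gamma+\varepsilon}$. The value of $n_0$ does not depend on the market, on $t$ or on $\ell$. Letting $\ell\to\infty$, we get $\err_n\le n^{-\gamma+\varepsilon}$ for all $n\ge n_0$.

For the lower bound, let $n\ge2$ and let $d$ be the least integer with $q_1^d\le1/n$. Each of $n$ customers consumes both products in rounds $1,\ldots,d$. In round $d+1$ she consumes those that have never failed her, and then she stops. This market is pure. Put $a_1:=\log q_2/\log q_1$, so that $q_2n^{-a_1}\le q_2^d\le1/n$. Product $2$ leads if nobody returns to product $1$ and exactly one customer returns to product $2$. Therefore
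\[
\err\ge(1-q_1^d)^n\cdot nq_2^d(1-q_2^d)^{n-1}\ge\frac{q_2}{16}\,n^{1-a_1}.
\]

Alternatively, let $d$ be the least integer with $(1-q_2)^d\le1/n$, and let each customer return in round $d+1$ to every product that satisfied her at least once. Product $2$ leads if nobody abandons it and exactly one customer abandons product $1$. The same calculation gives $\err\ge(1-q_1)n^{1-a_2}/16$, where $a_2:=\log(1-q_1)/\log(1-q_2)$. Since $1+\gamma=\min(a_1,a_2)$, one of the two markets has the required error.
\end{proof}

\section{Discussion and Conclusion}
\label{discussion}

In a pure market, leadership is worth at least one decisive comparison by a single customer. When every type has $n$ members, the worst-case odds in favor of the leader are $n^{\gamma+o(1)}$, with or without herding. Particular markets may of course do much better.

The restriction to pure strategies cannot be dropped.

\begin{example}
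Let $n$ identical customers consume each product with probability $1/2$ in round $1$, and thereafter consume only the strict leader, if there is one. The first three conditions of Section \ref{model} hold, but sales do not depend on quality. The error is $1/2$ for every $n$.
\end{example}

Something does survive when the products are differentiated, for example by price or by a head start. Anonymity and equal initial shares were used in the upper bound only to compare the two tails. Without them, Theorem \ref{threshold} still applies to the event $\omega_2(t)>\omega_1(t)$. So, under the remaining assumptions of Theorem \ref{market}, at each time at least one of the two products has probability at most $n^{-\gamma+o(1)}$ of leading when it is the inferior one.

Word of mouth can also be included. Suppose that customers occupy the vertices of a graph and see their neighbors' cumulative consumption of the two products. Let each strategy be non-decreasing in each neighbor's consumption of the same product, and non-increasing in that of the rival. Lemma \ref{tapes} compares consumption customer by customer, so its proof is unchanged. With the other conditions kept, the upper bound of Theorem \ref{market} holds whenever the automorphisms that preserve the strategies have orbits of size at least $n$.

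Two questions are left open. First, we have not shown that $\err_n=O(n^{-\gamma})$, which would make the examples in Theorem \ref{market} extremal up to a constant factor. Second, the qualities are fixed throughout. Our argument does not give the exponent when they approach $0$ or $1$ as $n$ grows, and for the same reason Corollary \ref{families} does not cover $k=o(n)$.

\end{document}
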